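\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newcommand{\trans}{{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rmax}{r_{\max}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{One Labelling for All Tasks:\\ the Price of a Shared Projector in PCA-based Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task supervised principal component analysis (SPCA) \cite{tcp} avoids negative transfer by relabelling the training data, but it needs new labels, and so a new projector, for each target task. This article determines what it costs to use \emph{one} labelling for all tasks. Let task $t$ demand a fraction $r_t$ of the squared class separation that its own optimal labels would give it, and let $R=\sum_t r_t$. For $k$ binary tasks, we prove that (i) $\lceil R\rceil+2$ label dimensions suffice, whatever the number of tasks and their correlations, while $\lceil R\rceil+1$ may be necessary, and that (ii) with $2\le\tau\le k$ label dimensions, the fraction that can be guaranteed to all tasks lies between $\tau/(k+7)$ and $\tau/k$. Scalar labels guarantee only about $\pi^2/(4k^2)$. For $m$-class tasks, $\lceil (m-1)(R+5/2)\rceil$ dimensions suffice and $(m-1)R$ may be necessary.

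These results come from a plank theorem for \emph{real} subspaces, which replaces the $\sqrt{2k}$ extra dimensions of semidefinite rounding by a constant.
\end{abstract}

\section{Introduction}

\paragraph{From target-specific to shared labels.}
SPCA \cite{barshan} projects data on the dominant eigenvectors of $Xyy^\trans X^\trans$, where $X$ holds the training samples and $y$ their labels. Tiomoko, Couillet and Pascal \cite{tcp} extend it to multi-task learning (MTL) and treat the labels as free parameters. On large dimensional Gaussian mixtures, they show that the usual $\pm1$ labels may do worse than single-task learning, and they find the optimal labels in closed form. These labels depend on the target. To solve $k$ tasks, one therefore builds $k$ projectors and applies all of them to each test point. Feature-based MTL, by contrast, seeks a single low dimensional representation. We ask \emph{how many columns a single label matrix needs in order to serve every task}.

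\paragraph{The conflict between tasks.}
Unrelated tasks compete for dimensions. If $k$ binary tasks are mutually orthogonal, a projector of rank $\tau$ cannot leave each of them more than a fraction $\tau/k$ of its optimal separation. One might expect correlated tasks to be easier to accommodate. For scalar labels this is false: there are correlated tasks for which every labelling leaves some task a fraction of order $1/k^2$ only. The issue is whether such obstructions accumulate as $\tau$ grows.

\paragraph{A plank theorem to share the projector.}
We show that they do not. In the large dimensional limit, a labelling is a subspace $E$ of $\RR^{mk}$, and each task asks that $E$ be not too close to orthogonal to a given subspace. For lines, this is the subject of the classical plank theorems. We prove a version in every rank: \emph{up to an additive constant, orthogonal tasks are the hardest to serve}.

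\paragraph{Article contributions.}
\begin{itemize}
\item For $m$-class tasks, one labelling with $\lceil(m-1)(R+5/2)\rceil$ columns meets any demands of total $R$ (Theorem~\ref{th:multi}).
\item For binary tasks, any $\tau\geq2$ with $\tau\ge R+\min\{2,7\max_tr_t\}$ suffices (Theorem~\ref{th:binary}). This determines the worst-case label dimension to within one, and determines it exactly for many demands.
\item If task $t$ gains a factor $G_t$ from its own optimal labels, one labelling with $\lceil\sum_t1/G_t\rceil+2$ columns is free of negative transfer for all binary tasks at once (Corollary~\ref{cor:nt}).
\item After an explicit reduction of the large demands, \emph{every local maximizer} of a suitable potential gives valid labels (Theorem~\ref{th:local} and Proposition~\ref{prop:small}).
\end{itemize}

\noindent{\bf Supplementary material.} Complete proofs follow the references.

\smallskip
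\noindent{\bf Notation.} $P_E$ is the orthogonal projector on $E$, $\|\cdot\|$ is the Euclidean or Frobenius norm, $x_+=\max\{x,0\}$, and $\mathcal Q$ is the standard Gaussian tail function. With $k$ tasks of $m$ classes each, we set $N=mk$ and $q=m-1$. The canonical vectors $e_{tj}$ of $\RR^N$ are indexed by task and class.

\section{Related works}

Label optimization was developed for least squares support vector machines in \cite{tct}, for SPCA in \cite{tcp}, and for semi-supervised MTL in \cite{leger}. A cavity computation in \cite{nguyen} indicates that the rule of \cite{tcp} attains the Bayes risk of its target. These works optimize the labels for one target at a time. Work on shared representations usually assumes that the tasks lie near a common subspace and studies how to estimate it \cite{argyriou,cai}. The interference caused by a representation of too small a rank is discussed in \cite{khan}. We make no assumption on how the tasks are related.

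For binary tasks, our geometric problem is fair PCA \cite{samadi,tanti} with rank-one groups. Its optimization landscape is studied in \cite{zalcberg} for orthogonal targets, a case where Horn's theorem \cite{horn} shows that $\lceil R\rceil$ dimensions suffice. For general targets, the semidefinite relaxation is feasible at trace $\lceil R\rceil$, by duality and Ky Fan's principle. The rounding theorem of \cite{tanti} then gives $\lceil R\rceil+\lfloor\sqrt{2k+1/4}-3/2\rfloor$ dimensions. That theorem covers general groups and competes with the optimum of each instance. Our bounds concern the worst case, where they remove the dependence on $k$.

Two plank theorems cover the lowest ranks. Let $v_1,\dots,v_k$ be real unit vectors. By the zone theorem \cite{jiang,om1}, some real unit vector $u$ has $|u^\trans v_t|\ge\sin(\pi/2k)$ for all $t$. By Ball's complex plank theorem \cite{ball,om2}, if $R\le1$, some complex unit vector $z$ has $|z^\trans v_t|^2\ge r_t$ for all $t$. The real and imaginary parts of $z$ then span a plane that meets the demands. Applying this to groups of tasks uses at least $2R$ dimensions, twice the lower bound.

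Our proof borrows several ideas. Maximizing a weighted sum of logarithms is the method of \cite{ball,om2}. Minimizing a log-determinant over weights underlies Tyler's estimator \cite{tyler} and Barthe's treatment of the Brascamp--Lieb inequality \cite{barthe}. Summing second-order conditions to control local maxima is done for low-rank semidefinite programs in \cite{mei}. Our fusion of two tasks adapts the usual inductive step in the proof of Horn's theorem.

\section{Labellings as subspaces: large dimensional preliminaries}
\label{sec:prelim}

We use the model of \cite{tcp}. The matrix $X\in\RR^{p\times n}$ gathers the samples of $k$ tasks with $m\ge2$ classes each. Class $j$ of task $t$ has $n_{tj}$ samples, and $J\in\{0,1\}^{n\times N}$ is the class membership matrix.

\begin{assumption}[Distribution of $X$]
\label{ass:1}
The columns of $X$ are independent. Those of class $j$ of task $t$ follow $\mathcal N(\mu_{tj},I_p)$. We write $M=[\mu_{11},\dots,\mu_{km}]$.
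\end{assumption}

\begin{assumption}[Growth rate]
\label{ass:2}
With $k,m$ fixed and $n\to\infty$, we have $p/n\to c_0>0$, $n_{tj}/n\to c_{tj}>0$, and $c_0^{-1}\mathcal D_c^{1/2}M^\trans M\mathcal D_c^{1/2}\to\mathcal M$, where $\mathcal D_c=\diag(c_{tj})$.
\end{assumption}

A \emph{labelling of dimension $\tau$} is a matrix $\tilde y\in\RR^{N\times\tau}$ of rank $\tau$, whose rows are the labels of the classes. With $y=J\tilde y$, the SPCA projector $V=V(\tilde y)$ collects the eigenvectors of $Xyy^\trans X^\trans$ with nonzero eigenvalue. Given the training set, a test point $\mathbf x$ of class $(t,j)$ satisfies $V^\trans\mathbf x\sim\mathcal N(V^\trans\mu_{tj},I_\tau)$. Define
\begin{equation}
\label{eq:CH}
C=(\mathcal M+I_N)^{\frac12}\mathcal D_c^{\frac12},\qquad
H=[h_{11},\dots,h_{km}]=\sqrt{c_0}\,(\mathcal M+I_N)^{-\frac12}\mathcal M\mathcal D_c^{-\frac12},
\end{equation}
and let $E(\tilde y)\subset\RR^N$ be the range of $C\tilde y$. Since $C$ is invertible, every subspace of dimension $\tau$ comes from a labelling of dimension $\tau$. The next statement is a coordinate-free form of \cite[Theorem~3]{tcp}, made uniform in the labels.

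\begin{proposition}[Asymptotic geometry of SPCA]
\label{prop:geom}
Under Assumptions~\ref{ass:1}--\ref{ass:2}, almost surely,
\[
\sup_{\tilde y}\big\|M^\trans VV^\trans M-H^\trans P_{E(\tilde y)}H\big\|\to0 .
\]
\end{proposition}

Let $\mathrm{err}(z_1,\dots,z_m)$ be the Bayes error for equiprobable classes $\mathcal N(z_j,I)$. It is a continuous function of the Gram matrix of the $z_j$. With $E=E(\tilde y)$, the nearest-mean rule applied to $V^\trans\mathbf x$ thus has limiting error
\[
\epsilon_t(\tilde y)=\mathrm{err}(P_Eh_{t1},\dots,P_Eh_{tm})
\]
on task $t$. We compare it with $\epsilon_t^\star(r)=\mathrm{err}(\sqrt r\,h_{t1},\dots,\sqrt r\,h_{tm})$. Call $L_t=\mathrm{span}\{h_{tj}-h_{t1}:j\le m\}$ the \emph{discriminant space} of task $t$. Its \emph{retention} is
\[
\rho_t(E)=\max\big\{r\in[0,1]:\ \|P_Ev\|^2\ge r\|v\|^2\ \text{ for all }v\in L_t\big\}.
\]

\begin{proposition}[Retention and classification error]
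\label{prop:ret}
For every labelling and every task,
\[
\epsilon_t^\star(1)\le\epsilon_t(\tilde y)\le\epsilon_t^\star\big(\rho_t(E(\tilde y))\big).
\]
Moreover, any $k$ subspaces of $\RR^N$ of dimension at most $q$ are, up to a common isometry, the discriminant spaces of a model satisfying Assumptions~\ref{ass:1}--\ref{ass:2}.
\end{proposition}

For $m=2$ the second inequality is an equality:
\begin{equation}
\label{eq:binerr}
\epsilon_t(\tilde y)=\mathcal Q\Big(\tfrac12\sqrt{\rho_t\,\Delta_t^\star}\Big),\qquad\Delta_t^\star=\|h_{t1}-h_{t2}\|^2 .
\end{equation}
The choice $E=L_t$ gives back the optimal labels $\mathcal D_c^{-1/2}(\mathcal M+I_N)^{-1}\mathcal M\mathcal D_c^{-1/2}(e_{t1}-e_{t2})$ of \cite{tcp}.\footnote{The error formula displayed in \cite{tcp} does not carry the scalar $c_0$ of \eqref{eq:CH}. This scalar affects neither the labels nor the retentions.}

\section{From target-specific to shared SPCA labels}

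Each task now comes with a \emph{demand} $r_t\in[0,1]$. We write $R=\sum_tr_t$ and $\rmax=\max_tr_t$. A subspace, or the corresponding labelling, \emph{meets the demands} if $\rho_t\ge r_t$ for all $t$. A task used only as a source of data has $r_t=0$.

\subsection{Multi-class setting}

\begin{theorem}[Shared labels for multi-class tasks]
\label{th:multi}
Let $L_1,\dots,L_k\subset\RR^N$ be any subspaces of dimension at most $q$. For any demands, there is a subspace $E$ with
\[
\dim E\le\big\lceil q\,(R+\tfrac52)\big\rceil\qquad\text{and}\qquad\|P_Ev\|^2\ge r_t\|v\|^2\quad\text{for all }t\text{ and all }v\in L_t .
\]
Hence, under Assumptions~\ref{ass:1}--\ref{ass:2}, one labelling of at most this dimension achieves $\epsilon_t(\tilde y)\le\epsilon^\star_t(r_t)$ for all $t$.
\end{theorem}

Orthogonal tasks need $qR$ dimensions (Section~\ref{sec:ex}). The additive term must also grow linearly in $q$, because any positive demand on a $q$-dimensional space forces $\dim E\ge q$.

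\subsection{Binary classification and sharper bounds}

For $m=2$, the additive term is smaller, and it vanishes with the largest demand.

\begin{theorem}[Shared labels for binary tasks]
\label{th:binary}
Let $v_1,\dots,v_k\in\RR^N$ be unit vectors, and let $\tau\ge2$ be an integer such that
\[
\tau\ \ge\ R+\min\{2,\,7\rmax\}.
\]
Then some subspace $E$ of dimension at most $\tau$ satisfies $\|P_Ev_t\|^2\ge r_t$ for all $t$. Conversely, for every $R>0$, there are unit vectors and demands of total $R$ that no subspace of dimension $\lceil R\rceil$ meets.
\end{theorem}

The worst-case label dimension for total demand $R$ is therefore $\lceil R\rceil+1$ or $\lceil R\rceil+2$. For given demands with $R>1$ and $\lceil R\rceil-R\ge7\rmax$, the worst case over all models is exactly $\lceil R\rceil$.

For equal demands, let $\rho^\star(k,\tau)$ be the largest $r$ such that, in every model with $k$ binary tasks, some labelling of dimension at most $\tau$ gives all tasks a retention of at least $r$.

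\begin{corollary}[Equal shares]
\label{cor:equal}
We have $\rho^\star(k,1)=\sin^2(\pi/2k)$ and, for $2\le\tau\le k$,
\[
\max\Big\{\frac{\tau}{k+7},\ \frac{\tau-2}{k}\Big\}\ \le\ \rho^\star(k,\tau)\ \le\ \frac\tau k .
\]
The upper bound is attained when $\tau=k$ or when $k-\tau$ divides $k$.
\end{corollary}

The value at $\tau=1$ restates the zone theorem. A second label column multiplies the guarantee by about $8k/\pi^2$. From then on, $k$ arbitrary tasks can be served as well as $k+7$ orthogonal ones.

We next return to negative transfer. Let $\Delta_t^{\rm st}$ be the largest separation $\rho_t\Delta^\star_t$ reached by labels that vanish outside task $t$, that is, by single-task SPCA. Assume $\Delta_t^{\rm st}>0$, and call $G_t=\Delta_t^\star/\Delta_t^{\rm st}\ge1$ the \emph{transfer gain} of task $t$.

\begin{corollary}[No negative transfer for any task]
\label{cor:nt}
For $m=2$, there is a labelling of dimension at most $\lceil\sum_t1/G_t\rceil+2$ under which no task has a larger limiting error than under single-task SPCA.
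\end{corollary}

The benefit of transfer can thus be taken as compression. Up to an additive constant, the number of features drops from $k$ to $k$ divided by the harmonic mean of the gains, and no task loses accuracy.

\subsection{Construction of the shared labels}

We discard zero demands and enlarge each $L_t$ to dimension exactly $q$. Large demands are removed first, without wasting any dimension.

\begin{proposition}[Fusion of two tasks]
\label{prop:fuse}
Let $L_1,L_2$ have dimension $q$ and let $r_1+r_2\ge1$. There are subspaces $E_0$ and $L'$ of dimension at most $q$ with the following property. Any $E\supset E_0$ that meets the demand $r_1+r_2-1$ on $L'$ also meets the demands $r_1$ on $L_1$ and $r_2$ on $L_2$.
\end{proposition}

Suppose now that $\rmax\le1/2$. Let $T_t\in\RR^{N\times q}$ be an orthonormal basis of $L_t$, and set
\[
\phi_0(\lambda)=\begin{cases}\lambda,&\lambda\le1,\\1+\log\lambda,&\lambda\ge1,\end{cases}
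\qquad\phi(\lambda)=\frac{\lambda+\phi_0(\lambda)}2,\qquad\omega(\lambda)=\lambda-\phi_0(\lambda).
\]
For a subspace $E$ with orthonormal basis $U\in\RR^{N\times\tau}$, define
\begin{equation}
\label{eq:Phi}
\Phi(E)=\inf_{D_1,\dots,D_k\succ0}\Big\{\tr\phi\Big(\sum_tU^\trans T_tD_tT_t^\trans U\Big)-\sum_tr_t\log\det D_t+\beta\sum_t\omega(D_t)\Big\}.
\end{equation}
The weights $D_t$ are $q\times q$ matrices. For $q=1$ we take $\beta=\frac12-\rmax$. For $q\ge2$ we take $\beta=0$, so that the last sum is absent.

\begin{theorem}[All local maximizers meet the demands]
\label{th:local}
Let $0<r_t\le1/2$ for all $t$, let $\tau\le N$, and put $\sigma=\tau-qR$. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $\sigma\ge2q$;
\item[\rm(b)] $q=1$ and $\sigma\ge\frac32+\rmax$;
\item[\rm(c)] $q=1$, $\tau\ge5$ and $\sigma\ge7\rmax$.
\end{itemize}
Then $\Phi$ attains a finite maximum over the subspaces of dimension $\tau$. Every local maximizer at which $\Phi$ is finite meets the demands.
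\end{theorem}

Both halves of $\phi$ are needed in the proof. With $\phi(\lambda)=\lambda$ and $\beta=0$, the potential would be $\sum_tr_t\log\det(T_t^\trans P_ET_t)$ up to a constant, as in the plank theorems. The half $\phi_0$ discounts the directions of $E$ that many tasks use together. Because of this discount, an unmet demand forces a direction of large weight \emph{outside} $E$. The linear half prevents the weights from cancelling the gain obtained by tilting $E$ towards that direction.

The dimensions $\tau\le4$ left out in case (c) are covered by a simpler potential.

\begin{proposition}[Few label dimensions]
\label{prop:small}
Let $q=1$, $2\le\tau\le N$ and $R\le\tau(1-\rmax)$, with all $r_t>0$. Every local maximizer of $\Psi(E)=\sum_tr_t\,\phi_0(\rho_t(E)/r_t)$ over the subspaces of dimension $\tau$ meets the demands.
\end{proposition}

Algorithm~\ref{alg} assembles these steps.

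\begin{algorithm}[h]
\caption{MTL SPCA with shared labels.}
\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} Training data $X$, demands $r_t$, and $\tau\le N$ as in Theorem~\ref{th:multi} or~\ref{th:binary}.
\STATE {\bf Estimate} $C$, $H$ and the spaces $L_t$ (Remark~\ref{rem:est}). Set $E=\{0\}$.
\WHILE{two demands sum to at least $1$}
\STATE {\bf Fuse} the two tasks by Proposition~\ref{prop:fuse}, add $E_0$ to $E$, and decrease $\tau$ by $q$.
\ENDWHILE
\IF{some demand $r_t$ exceeds $1/2$}
\STATE {\bf Add} $L_t$ to $E$. If $q=1$ and other tasks remain, add instead a line that meets both $r_t$ and the next largest demand. Remove the tasks served, and decrease $\tau$ by $q$.
\ENDIF
\STATE {\bf Add} to $E$ a $\tau$-dimensional local maximizer of $\Phi$ for the remaining tasks, or of $\Psi$ if none of (a)--(c) holds.
\STATE {\bf Output:} The labels $\tilde y=C^{-1}U$, for $U$ a basis of $E$, and the projector $V(\tilde y)$.
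\end{algorithmic}
\end{algorithm}

\begin{remark}[Consistent estimation]
\label{rem:est}
Let $Y=XJ\diag(pn_{tj})^{-1/2}$. In \eqref{eq:CH}, replace $\mathcal M$, $c_{tj}$ and $c_0$ by $Y^\trans Y-I_N$, $n_{tj}/n$ and $p/n$. The projected means are then consistently estimated, and the error of Algorithm~\ref{alg} on task $t$ has limit superior at most $\epsilon_t^\star(r_t)$ almost surely.
\end{remark}

\subsection{Complexity of the shared-label algorithm}

Forming $Y$ and $Y^\trans Y$ takes $O(np+pN^2)$ operations. The search for $E$ takes place in $\RR^N$ and does not involve $n$ or $p$. It needs only a local maximizer, but we do not prove a bound on the number of iterations required to find one. A test point is projected once for all tasks, in $O(p\tau)$ operations instead of $O(pkq)$.

\section{Supporting examples}
\label{sec:ex}

The examples below are exact. By Proposition~\ref{prop:ret}, each of them arises from a Gaussian mixture model.

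\paragraph{Orthogonal tasks.}
If the $L_t$ are mutually orthogonal and of dimension $q$, any $E$ that meets the demands satisfies
\begin{equation}
\label{eq:lower}
\dim E=\tr P_E\ge\sum_t\tr(T_t^\trans P_ET_t)\ge qR .
\end{equation}

\paragraph{A fan of correlated tasks.}
Take $K$ binary tasks whose discriminant lines lie in one plane, at angles $i\pi/K$ for $0\le i<K$. Any line $E$ gives one of them a retention of at most $\sin^2(\pi/2K)$.

Now fix $R>0$ and write $R=\lceil R\rceil-1+R'$ with $R'\in(0,1]$. Give each task of the fan the demand $R'/K$, with $K$ so large that $\sin^2(\pi/2K)<R'/K$. Add $\lceil R\rceil-1$ tasks of demand $1$, orthogonal to each other and to the plane. A subspace meeting the demands must contain these additional lines. If its dimension is $\lceil R\rceil$, only one line is left for the fan, which is not enough. This proves the converse part of Theorem~\ref{th:binary}.

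\paragraph{One hundred tasks.}
Table~\ref{tab} evaluates the available guarantees for $k=100$ binary tasks with a common demand.

\begin{table}[h]
\centering
\caption{Label dimension for $k=100$ binary tasks with common demand $r$. Stacking the target-specific labels of \cite{tcp} uses $100$ dimensions.}
\label{tab}
\smallskip
\begin{tabular}{lrrrr}
\toprule
$r$ & $0.015$ & $0.05$ & $0.1$ & $0.3$\\
\midrule
Better of the two plank theorems, applied to groups & 4 & 10 & 20 & 50\\
Semidefinite rounding \cite{tanti} & 14 & 17 & 22 & 42\\
Theorem~\ref{th:binary} & \bf 2 & \bf 6 & \bf 11 & \bf 32\\
\midrule
Lower bound \eqref{eq:lower} & 2 & 5 & 10 & 30\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Multi-task SPCA can work with a single labelling. For binary tasks, its worst-case dimension is the sum of the demands up to an additive constant, whatever the number of tasks. For $m$-class tasks, the same holds after multiplication by $m-1$. Two gaps remain: we do not know whether $\lceil R\rceil+1$ dimensions always suffice for binary tasks, nor whether $\rho^\star(k,\tau)=\tau/k$ for all $2\le\tau\le k$.

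\appendix
\section*{Supplementary material}

\section{Large dimensional statements}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
The matrix $Y=XJ\diag(pn_{tj})^{-1/2}$ equals $M\diag(n_{tj}/p)^{1/2}$ plus a $p\times N$ matrix of independent $\mathcal N(0,1/p)$ entries. Since $N$ is fixed and $\|M\|$ is bounded, Gaussian tail bounds give, almost surely,
\[
Y^\trans Y\to\mathcal M+I_N,\qquad Y^\trans M\to\sqrt{c_0}\,\mathcal M\mathcal D_c^{-1/2}.
\]
The matrix $O=Y(Y^\trans Y)^{-1/2}$ has orthonormal columns, and $O^\trans M\to H$. Moreover $XJ\tilde y=\sqrt{pn}\,OC_n\tilde y$, where $C_n=(Y^\trans Y)^{1/2}\diag(n_{tj}/n)^{1/2}\to C$. Hence $VV^\trans=OP_{E_n}O^\trans$ with $E_n=C_nC^{-1}E(\tilde y)$. As $C_nC^{-1}\to I_N$, we have $P_{E_n}-P_{E(\tilde y)}\to0$ uniformly in $\tilde y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ret}]
Let $A$ be a linear contraction. From $x\sim\mathcal N(z,I)$ one obtains a sample of $\mathcal N(Az,I)$ by adding independent $\mathcal N(0,I-AA^\trans)$ noise to $Ax$. Hence $\mathrm{err}(z_1,\dots,z_m)\le\mathrm{err}(Az_1,\dots,Az_m)$.

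Taking $A=P_E$ gives the first inequality. For the second, translate the means so that they lie in $L_t$. The map $P_Ev\mapsto\sqrt{\rho_t}\,v$, for $v\in L_t$, is a well-defined contraction on $P_EL_t$. Take for $A$ its extension by zero.

For the last claim, choose an $N\times N$ matrix $H_0$ whose column $(t,1)$ is zero and whose other columns of task $t$ span the prescribed subspace. With $c_{tj}=1/N$, we have $H^\trans H=c_0N\mathcal M^2(\mathcal M+I_N)^{-1}$. The map $x\mapsto x^2/(1+x)$ is a bijection of $[0,\infty)$, so some $\mathcal M\succeq0$ gives $H^\trans H=H_0^\trans H_0$. Every $\mathcal M\succeq0$ is realized by suitable means once $p\ge N$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:est}]
The estimates satisfy $\hat C=C_n$ and $\hat H\to H$. The algorithm thus returns $VV^\trans=OP_EO^\trans$, and $V^\trans O\hat h_{tj}-V^\trans\mu_{tj}\to0$. For every $z$ supported on task $t$ with coordinates summing to zero, we have $\|P_E\hat Hz\|^2\ge r_t\|\hat Hz\|^2$. Every limit point of $P_E$ therefore meets the demands on the true spaces $L_t$, and Proposition~\ref{prop:ret} applies.
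\end{proof}

\section{Proof of Proposition~\ref{prop:fuse}}

Let $s_1=1-r_1$, $s_2=1-r_2$ and $s=s_1+s_2\le1$. If $s=0$, take $E_0=L_1$ and $L'=L_2$. Otherwise define $\alpha_1,\alpha_2\in[0,\pi/2]$ by $\sin^2\alpha_1=s_1/s$ and $\sin^2\alpha_2=s_2/s$, so that $\alpha_1+\alpha_2=\pi/2$.

By the singular value decomposition, there are orthonormal bases $(v_i)$ of $L_1$ and $(w_i)$ of $L_2$ with $v_i^\trans w_{i'}=\delta_{ii'}\cos\theta_i$ and $\theta_i\in[0,\pi/2]$. The spaces $K_i=\mathrm{span}(v_i,w_i)$ are mutually orthogonal. On the arc from $v_i$ to $w_i$, choose a unit vector $u_i$ at angle at most $\alpha_1$ from $v_i$ and at most $\alpha_2$ from $w_i$. Let $E_0$ be the span of the $u_i$, and let $L'$ be its orthogonal complement in $\bigoplus_iK_i$. Both have dimension at most $q$.

Every $v\in L_1$ splits as $v_0+v'$, with $v_0\in E_0$, $v'\in L'$ and $\|v'\|^2\le(s_1/s)\|v\|^2$. If $E\supset E_0$ meets the demand $1-s$ on $L'$, then
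\[
\|P_{E^\perp}v\|^2=\|P_{E^\perp}v'\|^2\le s\|v'\|^2\le s_1\|v\|^2 .
\]
The same argument applies to $L_2$.\qed

\section{Proof of Theorem~\ref{th:local}}

\subsection{Two matrix inequalities}

\begin{lemma}
\label{lem:convex}
For any matrix $W$ and any symmetric $\Gamma$, the function $s\mapsto\tr\phi_0(We^{s\Gamma}W^\trans)$ is convex.
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ is diagonal. The rank of $We^{s\Gamma}W^\trans$ does not depend on $s$. For $i$ at most this rank, the sum of the logarithms of the $i$ largest eigenvalues is the maximum of $\log\det(A^\trans We^{s\Gamma}W^\trans A)$ over matrices $A$ with $i$ orthonormal columns. By the Cauchy--Binet formula, each determinant is a nonnegative combination of exponentials in $s$. This sum of logarithms is therefore convex in $s$.

It follows that the ordered vector of log-eigenvalues at $(s+s')/2$ is weakly majorized by the average of those at $s$ and $s'$. The function $x\mapsto\phi_0(e^x)$ is convex and nondecreasing, which gives the claim.
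\end{proof}

For a diagonal matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_\tau)\succeq0$, call an index $i$ \emph{low} if $\lambda_i<1$ and \emph{high} otherwise. The subscripts $-$ and $+$ denote the corresponding blocks, and $l$ denotes the number of low indices. Put $B=\phi'(\Lambda)$, so that
\begin{equation}
\label{eq:B}
B_-=I,\qquad B_+=\tfrac12(I+\Lambda_+^{-1}),\qquad\lambda\phi'(\lambda)=\min\Big\{\lambda,\frac{1+\lambda}2\Big\}.
\end{equation}

\begin{lemma}
\label{lem:taylor}
As $\Delta\to0$ with $\Lambda+\Delta\succeq0$,
\[
\tr\phi(\Lambda+\Delta)\ge\tr\phi(\Lambda)+\tr(B\Delta)-\tfrac14\big\|\Lambda_+^{-\frac12}\Delta_{++}\Lambda_+^{-\frac12}\big\|^2-\tfrac12\big\|\Lambda_+^{-\frac12}\Delta_{+-}\big\|^2-O(\|\Delta\|^3).
\]
\end{lemma}

\begin{proof}
Let $S=\Lambda+\Delta$ and $\Sigma=S_{--}-S_{-+}S_{++}^{-1}S_{+-}$. Suppose first that $S\succ0$. Write $\phi_0(\lambda)=1+\log\lambda+\eta(\lambda)$, where $\eta$ is nonnegative and nonincreasing. Since $\Sigma^{-1}$ is a principal submatrix of $S^{-1}$, interlacing shows that the $i$-th smallest eigenvalue of $\Sigma$ is at least that of $S$. Thus $\tr\eta(S)\ge\tr\eta(\Sigma)$. With $\det S=\det S_{++}\det\Sigma$, this gives
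\[
\tr\phi_0(S)\ge\tau-l+\log\det S_{++}+\tr\phi_0(\Sigma).
\]
By continuity, this also holds for singular $S$ near $\Lambda$, and it is an equality at $S=\Lambda$. Near $\Lambda$ we have $\Sigma\prec I$, so $\tr\phi_0(\Sigma)=\tr\Sigma$ and the right-hand side is smooth. Expand it to second order and use $\phi(\lambda)=\frac12(\lambda+\phi_0(\lambda))$.
\end{proof}

\subsection{First-order conditions}

\paragraph{Existence.}
Let $A_t=T_t^\trans P_ET_t$. Since $\lambda/2\le\phi(\lambda)\le\lambda$ for $\lambda\geq0$, the first term in \eqref{eq:Phi} lies between $\frac12\sum_t\tr(A_tD_t)$ and $\sum_t\tr(A_tD_t)$. If $\beta=0$ and some $A_t$ is singular, then $\Phi(E)=-\infty$. In all other cases, the objective tends to $+\infty$ as $\max_t\|\log D_t\|\to\infty$, uniformly over subspaces near $E$. The infimum is then attained, and the minimizers for nearby subspaces stay in a compact set.

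As an infimum of continuous functions, $\Phi$ is upper semicontinuous on the compact Grassmannian. It is finite at a generic subspace because $\tau\ge q$. Hence it attains a finite maximum.

\paragraph{Local coordinates.}
Let $E$ be any local maximizer with $\Phi(E)$ finite, and let $(D_t)$ attain the infimum at $E$. When $q=1$, we write $d_t$ for $D_t$. Put
\[
Z=[T_1D_1^{1/2},\dots,T_kD_k^{1/2}],\qquad W=[W_1,\dots,W_k]=U^\trans Z,
\]
and choose the basis $U$ so that $\Lambda=WW^\trans$ is diagonal. Fix a unit vector $b\perp E$, and set
\[
g=(g_1,\dots,g_k)=Z^\trans b,\qquad\nu=\|g\|^2 .
\]
(If $E=\RR^N$, there is nothing to prove.) For $\xi\in\RR^\tau$, let $E_\xi$ be the subspace with orthonormal basis $(U+b\xi^\trans)(I+\xi\xi^\trans)^{-1/2}$. Parametrize the weights as $D_t^{1/2}e^{\Gamma_t}D_t^{1/2}$, with $\Gamma=\diag(\Gamma_1,\dots,\Gamma_k)$ symmetric. Up to an additive constant, $\Phi(E_\xi)=\min_\Gamma f(\xi,\Gamma)$, where
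\begin{gather*}
f(\xi,\Gamma)=\tr\phi\big(W(\xi)e^\Gamma W(\xi)^\trans\big)-\sum_tr_t\tr\Gamma_t+\beta\sum_t\omega(d_te^{\Gamma_t}),\\
W(\xi)=(I+\xi\xi^\trans)^{-1/2}(W+\xi g^\trans).
\end{gather*}
The functions $\phi'$ and $\omega'$ are Lipschitz, and a Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So $f$ has a locally Lipschitz gradient. Stationarity at $\Gamma=0$ reads
\begin{equation}
\label{eq:stat}
W_t^\trans BW_t=\big(r_t-\beta(d_t-1)_+\big)I_q\qquad\text{for all }t.
\end{equation}

\paragraph{The optimal weights move by $O(\|\xi\|)$.}
Along any line through $\Gamma=0$, the function $f(0,\cdot)$ is the sum of three convex terms: $\frac12\tr(We^\Gamma W^\trans)$, the $\omega$-term, and a remainder which is convex by Lemma~\ref{lem:convex}. Their slopes at $0$ sum to zero. Bounding the remainder below by its tangent gives
\[
f(0,\Gamma)-f(0,0)\ge\sum_t\Big[\tfrac12\tr\big(W_t(e^{\Gamma_t}-I-\Gamma_t)W_t^\trans\big)+\beta\big(\omega(d_te^{\Gamma_t})-\omega(d_t)-(d_t-1)_+\Gamma_t\big)\Big].
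\]
Both terms in the bracket are nonnegative. On a compact set, the first is at least a positive multiple of $\|\Gamma_t\|^2$ if $A_t\succ0$. If $A_t$ is singular, then $q=1$, $\beta>0$ and $W_t=0$. In that case \eqref{eq:stat} gives $d_t>1$, and the second term has this property.

Let $\Gamma(\xi)$ minimize $f(\xi,\cdot)$, so that $f(\xi,0)-f(\xi,\Gamma(\xi))\geq0$. For small $\xi$ and some constants $c,c'>0$,
\[
c\|\Gamma(\xi)\|^2\le f(0,\Gamma(\xi))-f(0,0)+f(\xi,0)-f(\xi,\Gamma(\xi))\le c'\|\xi\|\,\|\Gamma(\xi)\|,
\]
where the last step uses the Lipschitz gradient. Hence $\Gamma(\xi)=O(\|\xi\|)$.

It follows that $\Phi(E_\xi)-\Phi(E)=2\xi^\trans BWg+O(\|\xi\|^2)$. Since $E$ is a local maximizer and $B\succ0$,
\begin{equation}
\label{eq:Wg}
Wg=0 .
\end{equation}

\paragraph{Trace bounds.}
Summing the traces in \eqref{eq:stat} gives $\tr(B\Lambda)\le qR=\tau-\sigma$. Let $\kappa=\frac12\sum_i(\lambda_i-1)_+$. By \eqref{eq:B}, $\tr(B\Lambda)=\tr\Lambda_-+\tau-l+\kappa=\tr\Lambda-\kappa$. Therefore
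\begin{equation}
\label{eq:traces}
\tr\Lambda_-\le l-\sigma-\kappa,\qquad\tr\Lambda\le\tau-\sigma+\kappa,\qquad l\ge\sigma .
\end{equation}

\subsection{Second-order conditions}

By \eqref{eq:Wg}, up to terms of order three in $(\xi,\Gamma)$,
\[
W(\xi)e^\Gamma W(\xi)^\trans=\Lambda+W\Gamma W^\trans+\tfrac12W\Gamma^2W^\trans+W\Gamma g\xi^\trans+\xi g^\trans\Gamma W^\trans+\nu\xi\xi^\trans-\tfrac12(\xi\xi^\trans\Lambda+\Lambda\xi\xi^\trans).
\]
Let $W_-$ and $W_+$ consist of the low and the high rows of $W$, and let $F=\Lambda_+^{-1/2}W_+$. Set $\beta_t=\beta d_t$ if $q=1$ and $d_t>1$, and $\beta_t=0$ otherwise.

We apply Lemma~\ref{lem:taylor}. We also expand $\omega(d_te^{\Gamma_t})$ when $d_t>1$, and use $\omega\ge0$ when $d_t\le1$. The first-order terms cancel by \eqref{eq:stat}. Up to terms of order three, we obtain
\begin{gather*}
f(\xi,\Gamma)-f(0,0)\ge\xi^\trans B(\nu I-\Lambda)\xi+2\xi^\trans BW\Gamma g+\tfrac12\mathcal L(\Gamma)+\tfrac12\sum_t\beta_t\|\Gamma_t\|^2,\\
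\mathcal L(\Gamma)=\|B^{1/2}W\Gamma\|^2-\tfrac12\|F\Gamma F^\trans\|^2-\|F\Gamma W_-^\trans\|^2 .
\end{gather*}
At $\Gamma=\Gamma(\xi)=O(\|\xi\|)$, the left-hand side is nonpositive for small $\xi$. By homogeneity, for all $\xi\in\RR^\tau$,
\begin{equation}
\label{eq:second}
\xi^\trans B(\nu I-\Lambda)\xi\le-\inf_\Gamma\Big\{2\xi^\trans BW\Gamma g+\tfrac12\mathcal L(\Gamma)+\tfrac12\sum_t\beta_t\|\Gamma_t\|^2\Big\}.
\end{equation}

We next bound $\mathcal L$ below by forms that separate over the tasks. By \eqref{eq:B},
\[
\|B^{1/2}W\Gamma\|^2=\|W_-\Gamma\|^2+\tfrac12\|W_+\Gamma\|^2+\tfrac12\|F\Gamma\|^2 .
\]
The rows of $F$ and $W_-$ are mutually orthogonal and have norm at most one. Hence
\[
\|F\Gamma F^\trans\|^2+\|F\Gamma W_-^\trans\|^2\le\|F\Gamma\|^2\le\|W_+\Gamma\|^2,\qquad\|F\Gamma W_-^\trans\|^2\le\|W_-\Gamma\|^2 .
\]
Combining these relations gives
\begin{equation}
\label{eq:stiff}
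\mathcal L(\Gamma)\ge\|W_-\Gamma\|^2\qquad\text{and}\qquad\mathcal L(\Gamma)\ge\tfrac12\|W\Gamma\|^2 .
\end{equation}

Let $W_{-,t}$ be the $t$-th block of $W_-$, and let $\Pi_t$ project on its range. If $\xi$ is supported on the low indices, then $B\xi=\xi$, and completing the square gives
\[
2\xi^\trans W_{-,t}\Gamma_tg_t+\tfrac12\|W_{-,t}\Gamma_t\|^2\ge-2\|g_t\|^2\|\Pi_t\xi\|^2 .
\]
Use the first bound of \eqref{eq:stiff} in \eqref{eq:second}, and sum over the low canonical vectors $\xi$. This yields
\begin{equation}
\label{eq:I0}
l\nu-\tr\Lambda_-\le2\sum_t\|g_t\|^2\operatorname{rank}W_{-,t}\le2q\nu .
\end{equation}

When $q=1$, we keep the terms $\beta_t$ and use $2x\gamma+\frac12c\gamma^2\ge-2x^2/c$. With the convention $0/0=0$, the same summation gives
\begin{equation}
\label{eq:I}
l\nu-\tr\Lambda_-\le2\sum_tg_t^2\,\frac{\|W_{-,t}\|^2}{\|W_{-,t}\|^2+\beta_t}.
\end{equation}
Still for $q=1$, take for $B\xi$ the $i$-th canonical vector, with $i$ low or high, and use the second bound of \eqref{eq:stiff}. This gives
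\[
\frac{\nu-\lambda_i}{B_{ii}}\le4\sum_t\frac{g_t^2W_{it}^2}{\|W_t\|^2+2\beta_t}.
\]
The right-hand side is nonnegative and $0<B_{ii}\le1$, so it also bounds $\nu-\lambda_i$. Summing over $i$,
\begin{equation}
\label{eq:II}
\tau\nu-\tr\Lambda\le4\sum_tg_t^2\,\frac{\|W_t\|^2}{\|W_t\|^2+2\beta_t}.
\end{equation}

\subsection{An unmet demand is impossible}

Suppose that some unit vector $v\in L_t$ has $a=\|P_Ev\|^2<r_t$. Apply the above with $b=P_{E^\perp}v/\sqrt{1-a}$. Write $\sqrt d\,v=Zu$, where $d>0$ and $u$ is a unit vector supported on block $t$. When $q=1$, we have $d=d_t$. Then
\[
\|Wu\|^2=da,\qquad(g^\trans u)^2=d(1-a).
\]
Let $\Pi$ project on the row space of $W$. By \eqref{eq:stat} and \eqref{eq:B},
\begin{equation}
\label{eq:key}
r_t-\beta(d-1)_+=u^\trans W^\trans BWu\le\min\Big\{da,\ \frac{da+u^\trans\Pi u}2\Big\}.
\end{equation}
If $d\le1$, the first bound gives $r_t\le a$, which is false. So $d>1$.

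We claim that $\nu>1$. By \eqref{eq:Wg} and Bessel's inequality, $u^\trans\Pi u+d(1-a)/\nu\le1$. If $\nu\le1$, the second bound in \eqref{eq:key} would give
\[
r_t-\beta(d-1)\le da-\tfrac12(d-1)<r_t-(\tfrac12-r_t)(d-1).
\]
This contradicts $\beta\le\frac12-r_t$, and proves the claim.

\paragraph{Case (a).}
By \eqref{eq:traces} and \eqref{eq:I0}, $(l-2q)(\nu-1)+\sigma-2q\le0$. Since $l\ge\sigma\ge2q$ and $\nu>1$, this forces $l=\sigma=2q$. Then \eqref{eq:traces} gives $\Lambda_-=0$, hence $W_-=0$. The first inequality of \eqref{eq:I0} now reads $l\nu\le0$, a contradiction.

\paragraph{Cases (b) and (c).}
Write $r=\rmax$. If $r=1/2$, case (a) applies, so assume $r<1/2$. The task $t$ satisfies
\[
g_t^2=d(1-a)>1-r,\qquad\|W_{-,t}\|^2\le\|W_t\|^2<dr,\qquad\beta_t=(\tfrac12-r)d .
\]
Its fraction in \eqref{eq:I} is thus at most $1-(1-2r)$, and its fraction in \eqref{eq:II} is at most $1-\frac{1-2r}{1-r}$. All other fractions are at most $1$. The right-hand sides of \eqref{eq:I} and \eqref{eq:II} are therefore at most $2\nu-2(1-r)(1-2r)$ and $4\nu-4(1-2r)$, respectively. With \eqref{eq:traces}, we get
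\begin{align}
(l-2)(\nu-1)+\sigma+\kappa&\le6r-4r^2,\label{eq:Ip}\\
(\tau-4)(\nu-1)+\sigma-\kappa&\le8r.\label{eq:IIp}
\end{align}

In case (b), $l\ge\sigma>1$, so $l\geq2$ and \eqref{eq:Ip} gives $\frac32+r\le6r-4r^2$. This means $(1-2r)(\frac32-2r)\le0$, which is false for $r<1/2$.

In case (c), $l\ge\sigma>0$. If $l\ge2$, then \eqref{eq:Ip} gives $\sigma<6r$. If $l=1$, the sum of \eqref{eq:Ip} and \eqref{eq:IIp} gives $(\tau-5)(\nu-1)+2\sigma<14r$. Both contradict $\sigma\ge7r$.\qed

\section{Proof of Proposition~\ref{prop:small}}

Let $v_s$ be a unit vector spanning $L_s$. Let $E$ be a local maximizer with orthonormal basis $U$, and write $a_s=\|P_Ev_s\|^2$. Suppose that $a_t<r_t$. Take $b=P_{E^\perp}v_t/\sqrt{1-a_t}$ and define $E_\xi$ as above. With $x_s=U^\trans v_s$ and $z_s=b^\trans v_s$,
\[
a_s(\xi):=\|P_{E_\xi}v_s\|^2=a_s+2z_sx_s^\trans\xi+z_s^2\|\xi\|^2-(x_s^\trans\xi)^2+O(\|\xi\|^3).
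\]
At $\xi=0$, half the Laplacian of $a_s(\xi)$ is $\tau z_s^2-a_s$. If $a_s>0$, half the Laplacian of $\log a_s(\xi)$ is $(\tau-2)z_s^2/a_s-1\ge-1$.

If $a_s<r_s$, the $s$-th term of $\Psi(E_\xi)$ equals $a_s(\xi)$ near $0$. Otherwise it is at least $r_s(1+\log(a_s(\xi)/r_s))$, with equality at $0$. Thus $\Psi(E_\xi)$ has a smooth minorant touching it at $0$, and this minorant has a local maximum there. But half its Laplacian is at least
\[
\tau z_t^2-\sum_s\min\{a_s,r_s\}\ge\tau(1-a_t)-R>\tau(1-\rmax)-R\ge0,
\]
a contradiction.\qed

\section{Proofs of the main theorems and corollaries}

If $\tau\ge N$, take $E=\RR^N$. Otherwise we build $E$ as a sum of subspaces, using the fact that retentions can only increase when $E$ grows. Tasks of zero demand are discarded, and the construction stops if no task remains.

A fusion (Proposition~\ref{prop:fuse}) spends $q$ dimensions, lowers $R$ by one, and lowers the number of tasks. It therefore preserves the slack $\sigma=\tau-qR$. After finitely many fusions, any two demands sum to less than $1$. In particular, at most one demand exceeds $1/2$.

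\begin{proof}[Proof of Theorem~\ref{th:multi}]
Take $\tau=\lceil q(R+5/2)\rceil$, so that $\sigma\ge5q/2$, and perform the fusions. If some $r_t$ exceeds $1/2$, add $L_t$ to $E$ and remove this task. The slack decreases by $q(1-r_t)<q/2$. Theorem~\ref{th:local}(a) then serves the remaining tasks. The error bound follows from Proposition~\ref{prop:ret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:binary}]
Suppose first that $7\rmax<2$, so that $\rmax<1/2$ and $\sigma\ge7\rmax$. For $\tau\ge5$, apply Theorem~\ref{th:local}(c). For $2\le\tau\le4$, we have $R\le\tau(1-\rmax)$, and Proposition~\ref{prop:small} applies to a maximizer of the continuous function $\Psi$.

Otherwise $\sigma\ge2$, and we perform the fusions. If all remaining demands are at most $1/2$, apply Theorem~\ref{th:local}(a). If a single task remains, one line serves it.

In the last case, let $r_1>1/2$ and $r_2<1-r_1$ be the two largest demands. Proposition~\ref{prop:fuse}, applied with the demands $r_1$ and $1-r_1$, gives one line that serves both tasks. After spending this line and removing the two tasks, the slack is at least
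\[
2-(1-r_1-r_2)>\tfrac32+r_2 .
\]
All remaining demands are at most $r_2$, so Theorem~\ref{th:local}(b) applies. The converse was proved in Section~\ref{sec:ex}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
For $\tau=1$, the lower bound is the zone theorem and the upper bound is the fan of Section~\ref{sec:ex}. For $\tau\ge2$, apply Theorem~\ref{th:binary} with $r_t=\tau/(k+7)$ or with $r_t=(\tau-2)/k$. The upper bound is \eqref{eq:lower}, and it is clearly attained when $\tau=k$.

If $k=K(k-\tau)$, split the tasks into $k-\tau$ groups of size $K$, with common demand $\tau/k=1-1/K$. Within a group, $K-1$ successive fusions bring the demand down to zero. The total dimension spent is $(K-1)(k-\tau)=\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nt}]
Apply Theorem~\ref{th:binary} with $r_t=1/G_t$. Then $\rho_t\Delta_t^\star\ge\Delta_t^{\rm st}$ for all $t$, and \eqref{eq:binerr} gives the claim.
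\end{proof}

\end{document}
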